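# THE SLATER CONDITION AND APPROXIMABILITY FOR ELLIPTIC BOUNDARY CONTROL PROBLEMS WITH POINTWISE STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear elliptic Neumann boundary control with $L^2$ controls and continuous state bounds $y_a<y_b$ is considered on a Lipschitz domain, with Lipschitz leading coefficients. In dimensions two and three, the Slater condition is shown to hold as soon as there are two admissible controls, although the states need not be continuous in dimension three. The same is proved in every dimension if the coefficients are symmetric and the boundary and the bounds are of class $\mathcal C^{1,1}$ near almost every boundary point. In all these cases, the source representation of Tröltzsch and Yousept either leaves no admissible control or preserves the optimal value. A version with control bounds is given for symmetric coefficients and boundaries of the same regularity. For Hölder continuous coefficients, the result on the Slater condition is false.

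**Key words.** Boundary control, state constraints, Slater condition, source representation, Lavrentiev gap, unique continuation.

**AMS subject classifications.** 49K20, 49J20, 35B60, 41A52.

## 1. Introduction

This paper examines the constraint qualifications used for the problem

$$(P)\qquad \text{minimize } f(u):=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Gamma)}^2$$

subject to

$$Ay=0\ \text{ in }\Omega,\qquad \partial_ny=u\ \text{ on }\Gamma,\qquad y_a\le y\le y_b\ \text{ a.e. in }\Omega. \tag{1.1}$$

Here $\Omega\subset\mathbb R^N$ is a bounded Lipschitz domain, $A$ is elliptic with Lipschitz leading coefficients, and $y_a<y_b$ are continuous on $\bar\Omega$.

Let $S:L^2(\Gamma)\to L^2(\Omega)$ be the control-to-state mapping. Tröltzsch and Yousept [21] regularize (P) by first substituting $u=S^\star v$. This confines the control to a dense space of more regular functions, and the resulting problem $(P_{aux})$ might have a larger infimum. They exclude this by assuming that the optimal control is a limit of admissible controls of the form $S^\star v$. They verify this *approximability condition* for $N=2$ under a Slater condition. A Slater condition is also the usual hypothesis for the existence of Lagrange multipliers, see Casas [7].

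We ask whether the substitution can raise the optimal value by a finite amount. For $N\le3$, it cannot. The reason is the following alternative, which needs no further assumptions in these dimensions:

*Either the Slater condition holds, or (P) has at most one admissible control.*

Several earlier results are related to this. Bonnans and Casas [4] obtained qualified optimality conditions for almost all shifts of a state bound. Schiela [19] derived multipliers for discontinuous states from strict feasibility and a density condition. Vexler [22] recently used unique continuation to obtain normal optimality systems for state equations with singular linearization.

The closest work belongs to approximation theory. If the Slater condition fails, the admissible states are best approximations to $(y_a+y_b)/2$ in a weighted supremum norm, so the alternative is a uniqueness theorem. Best uniform harmonic approximation was studied by Burchard [6], by Hayman, Kershaw and Lyons [13], and by Khavinson and Shapiro [14]. Gauthier and Zwick [9] treated more general elliptic equations. Annihilating measures, and uniqueness results for approximants that are continuous up to the boundary, come from this literature. Our argument for continuous states is an adaptation of these ideas. We know of no corresponding result for discontinuous states with $L^2$ Neumann data, or with control bounds.

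The main difficulty is the following. If there is no Slater point, separation yields an adjoint state $p$ whose Cauchy data vanish, in a weak sense, where two admissible states differ on $\Gamma$. For discontinuous states, this set need not be open. Vanishing of Cauchy data on a set of positive measure does not imply $p=0$ when $N\ge3$, by Bourgain and Wolff [5]. For $N=3$, we show instead that $p$ decays like $\exp(-c\rho^{-3/2})$ at distance $\rho$ from almost every point of this set. Such decay forces $p$ to vanish on a cone.

The dimension enters as follows. That the Slater condition implies approximability is proved for all $N$. For $N\ge4$, we prove the alternative if the coefficients are symmetric and $\Gamma,y_a,y_b$ are of class $\mathcal C^{1,1}$ near almost every boundary point. With symmetric coefficients and such a boundary, it also holds under bounded box constraints on the control, for merely continuous state bounds. The case of $N\ge4$, rough data and discontinuous states remains open.

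Section 2 fixes the setting. Section 3 treats approximability, and Section 4 contains the main theorem. Consequences follow in Section 5 and examples in Section 6.

## 2. General assumptions and notation

We use the assumptions of [21]. The set $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded domain with Lipschitz boundary $\Gamma$. The data satisfy $y_d\in L^2(\Omega)$, $\alpha>0$, and $y_a,y_b\in\mathcal C(\bar\Omega)$ with $y_a<y_b$ on $\bar\Omega$. The operator $A$ and its conormal derivative $\partial_n$ are associated with the coercive form

$$a(y,\varphi)=\int_\Omega\Big(\sum_{i,j}a_{ij}D_jy\,D_i\varphi+c_0y\varphi\Big)dx .$$

The $a_{ij}\in\mathcal C^{0,1}(\bar\Omega)$ are uniformly elliptic, and $0\le c_0\in L^\infty(\Omega)$, $c_0\ne0$. We extend the coefficients with the same regularity to a neighborhood of $\bar\Omega$. The formal adjoint is $A^\star$.

The injective operator $G:L^2(\Gamma)\to H^1(\Omega)$ is defined by $a(Gu,\cdot)=(u,\cdot)_\Gamma$, and $S$ is $G$ with range in $L^2(\Omega)$. Thus $S^\star v$ is the trace of the solution $z$ of $a(\cdot,z)=(v,\cdot)_\Omega$. We assume that

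$$U_{ad}=\{u\in L^2(\Gamma): y_a\le Gu\le y_b\}$$

is nonempty, and $\bar u$ denotes the solution of (P). The auxiliary problem is

$$(P_{aux})\qquad\text{minimize } f(S^\star v)\ \text{ over } v\in L^2(\Omega)\ \text{ with } S^\star v\in U_{ad}.$$

**Definition 2.1.** *The* Slater condition *holds if $y_a+\delta\le Gu_0\le y_b-\delta$ for some $u_0\in L^2(\Gamma)$ and $\delta>0$. The* approximability condition *holds if $\bar u$ lies in the $L^2(\Gamma)$-closure of $U_{ad}\cap S^\star(L^2(\Omega))$.*

We write $B_r(x)$ for open balls and $B_r=B_r(0)$. A *cone* is an open circular cone intersected with a ball about its vertex. We put $s=(N+1)/N$, and $c$ is a generic positive constant.

### 2.1. Standard results

Below, $\beta\in(0,1)$ is a fixed exponent.

**(S1) Neumann problem** [18, Section 3.1]. For $F\in W^{1,s}(\Omega)^\star$, the solutions of $a(z,\cdot)=F$ and of $a(\cdot,z)=F$ satisfy $\|z\|_{\mathcal C(\bar\Omega)}\le c\|F\|$. The operator $G:L^N(\Gamma)\to\mathcal C(\bar\Omega)$ is bounded. If $x\in\bar\Omega$, $r\le\operatorname{diam}\Omega$ and $u=0$ on $\Gamma\cap B_r(x)$, then reflection and De Giorgi's estimate give, on $\bar\Omega\cap B_{r/2}(x)$,

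$$\sup|Gu|+r^\beta[Gu]_{\mathcal C^{0,\beta}}\le c\,r^{-N/2}\|Gu\|_{L^2(\Omega\cap B_r(x))}. \tag{2.1}$$

**(S2) Dirichlet problem** [10, Theorems 8.1, 8.25, 8.27]. For $g\in H^1(\Omega)\cap\mathcal C(\bar\Omega)$, let $\mathcal Hg\in g+H_0^1(\Omega)$ solve $A\mathcal Hg=0$. Then $\mathcal Hg\in\mathcal C(\bar\Omega)$. The operator $\mathcal H$ preserves order, is bounded in $H^1(\Omega)$, and satisfies $|\mathcal Hg|\le\|g\|_\infty$. For $\xi\in\Gamma$ and $r\le R\le1$,

$$\operatorname*{osc}_{\bar\Omega\cap B_r(\xi)}\mathcal Hg\le c\Big((r/R)^\beta\|g\|_\infty+\operatorname*{osc}_{\Gamma\cap B_R(\xi)}g\Big). \tag{2.2}$$

If $x\in\bar\Omega$, $r\le1$ and $g=0$ on $\Gamma\cap B_r(x)$, then $|\mathcal Hg(x)|\le cr^{-N/2}\|\mathcal Hg\|_{L^2(\Omega)}$.

**(S3) Unique continuation.** Let $z\in W^{1,s}_{loc}$ solve a homogeneous elliptic equation in divergence form on a connected open set, with Lipschitz leading coefficients and bounded potential. Then $z\in W^{2,q}_{loc}$ for all $q<\infty$, see [11] and [10, Chapter 9]. If $z\not\equiv0$, then $\{z=0\}$ is a Lebesgue null set, and $\{z=|\nabla z|=0\}$ has Hausdorff dimension at most $N-2$, see [3, 12].

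**(S4) Traces** [8, Section 5.3]. If $z\in H^1(\Omega)$, then for almost every $\xi\in\Gamma$ the mean of $|z-z(\xi)|$ over $\Omega\cap B_r(\xi)$ tends to zero with $r$.

By (S1) and transposition, every measure $\mu\in\mathcal C(\bar\Omega)^\star$ has an *adjoint state* $p\in W^{1,s}(\Omega)$ with

$$a(\varphi,p)=\int\varphi\,d\mu\quad\forall\varphi\in\mathcal C^{0,1}(\bar\Omega),\qquad (p,u)_\Gamma=\int Gu\,d\mu\quad\forall u\in L^\infty(\Gamma). \tag{2.3}$$

## 3. Approximability

For $N\ge3$, approximating a control in $L^2(\Gamma)$ gives no uniform information on the state. We therefore smooth with the resolvent of the Dirichlet-to-Neumann operator. For symmetric coefficients, its action on $\mathcal C(\Gamma)$ was studied by Arendt and ter Elst [2].

**Lemma 3.1.** *Let $y\in H^1(\Omega)$ satisfy $Ay=0$ and $\psi_a\le y\le\psi_b$, where $\psi_a,\psi_b\in\mathcal C(\bar\Omega)$. For $t>0$, define $y_t\in H^1(\Omega)$ by*

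$$t\,a(y_t,\varphi)+(y_t-y,\varphi)_\Gamma=0\qquad\forall\varphi\in H^1(\Omega), \tag{3.1}$$

*and put $u_t=(y-y_t)|_\Gamma/t$. Then $u_t\in L^\infty(\Gamma)$, $y_t=Gu_t$, and*

$$\psi_a-\eta_t\le y_t\le\psi_b+\eta_t$$

*with numbers $\eta_t\to0$ as $t\to0$. If $y=Gu$, then $u_t\to u$ in $L^2(\Gamma)$.*

*Proof.* Testing with $y_t-y$ shows that $y_t$ is bounded in $H^1(\Omega)$ and that $\|y_t-y\|^2_{L^2(\Gamma)}\le ct$. Every weak accumulation point solves the same Dirichlet problem as $y$. Hence $y_t\to y$ weakly in $H^1(\Omega)$ and strongly in $L^2(\Omega)$.

Fix $\eta>0$ and a Lipschitz function $\psi$ with $\psi_b\le\psi\le\psi_b+\eta$. For $k\ge\eta$, put $z_k=(y_t-\psi-k)^+$ and $m_t(k)=|\{z_k>0\}|$. Since $(y_t-y,z_k)_\Gamma\ge0$, we have $a(y_t,z_k)\le0$. As $c_0\ge0$,

$$a(z_k,z_k)\le-a(\psi,z_k)\le c_\psi\,m_t(k)^{1/2}\|z_k\|_{H^1(\Omega)}.$$

Choose $q>2$ with $H^1(\Omega)\subset L^q(\Omega)$. Then $(l-k)\,m_t(l)^{1/q}\le c_\psi m_t(k)^{1/2}$ for $l>k\ge\eta$. Stampacchia's iteration lemma [20, Lemme 4.1] yields

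$$y_t\le\psi+\eta+c_\psi\,m_t(\eta)^{1/2-1/q}.$$

Here $m_t(\eta)\to0$, because $y_t\to y\le\psi$ in $L^2(\Omega)$. This proves the upper estimate, and the lower one is analogous. In particular, $u_t$ is bounded.

If $y=Gu$, then $0\le a(y-y_t,y-y_t)=t(u-u_t,u_t)_\Gamma$, so $\|u_t\|\le\|u\|$. The weak convergence of $y_t$ gives $u_t\rightharpoonup u$, and strong convergence follows. ∎

Taking $\psi_a=\psi_b=y$, we see that $y_t\to y$ uniformly if $y\in\mathcal C(\bar\Omega)$.

**Theorem 3.1.** *Let $N\ge2$ and assume the Slater condition. For every $u\in U_{ad}$, there are $v_n\in\mathcal C_c^\infty(\Omega)$ such that $S^\star v_n\to u$ in $L^2(\Gamma)$ and $y_a<GS^\star v_n<y_b$ on $\bar\Omega$.*

*Proof.* By reflexivity and the Hahn–Banach theorem, $\mathcal C_c^\infty(\Omega)$ is dense in $W^{1,s}(\Omega)^\star$. Approximating the functional $a(\cdot,\psi)$ and using (S1), we find that the trace of any Lipschitz function $\psi$ is a uniform limit of functions $S^\star v$. Thus $S^\star(\mathcal C_c^\infty(\Omega))$ is dense in $L^N(\Gamma)$.

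For $\theta\in(0,1)$, the control $(1-\theta)u+\theta u_0$ satisfies the state constraints with margin $\theta\delta$. By Lemma 3.1, it is an $L^2$-limit of bounded controls with margin $\theta\delta/2$. We approximate these in $L^N(\Gamma)$, use (S1), and let $\theta\to0$. ∎

## 4. The Slater condition

Some statements need the following assumption. Its geometric part holds for all Lipschitz polyhedra.

**Assumption 4.1.** *We have $a_{ij}=a_{ji}$, and almost every point of $\Gamma$ has a neighborhood in which $\Gamma$ is of class $\mathcal C^{1,1}$.*

**Theorem 4.1.** *Suppose that $U_{ad}$ contains two controls $u_1\ne u_2$. Then the Slater condition holds in each of the following cases:*

*(a) $G(u_1-u_2)\in\mathcal C(\bar\Omega)$, which is always true for $N=2$;*

*(b) $N=3$;*

*(c) Assumption 4.1 holds, and $y_a,y_b$ are of class $\mathcal C^{1,1}$ near almost every point of $\Gamma$.*

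The proof occupies Sections 4.1–4.3. Throughout, we put

$$d=u_1-u_2,\qquad w=Gd,\qquad d^j=d\,\mathbf 1_{\{|d|\le j\}},\qquad w^j=Gd^j\in\mathcal C(\bar\Omega).$$

Then $w^j\to w$ in $H^1(\Omega)$ and locally uniformly in $\Omega$. We also use the nonempty open convex set $O=\{z\in\mathcal C(\bar\Omega):y_a<z<y_b\}$ and its support function

$$\ell(\mu)=\sup_{z\in O}\int z\,d\mu=\int y_b\,d\mu^+-\int y_a\,d\mu^- .$$

### 4.1. The separating measure

**Lemma 4.1.** *Let $\mu$ be a measure on $\bar\Omega$ with adjoint state $p$, and let $w=0$ on $\Omega\cap\operatorname{supp}\mu$. Suppose that almost every $\xi\in\Gamma$ with $d(\xi)w(\xi)\ne0$ is the vertex of a cone in $\Omega$ on which $p$ vanishes. Then $\mu=0$.*

*Proof.* Let $V$ be a component of $\{x\in\Omega:w(x)\neq0\}$, and put $w_V=w\mathbf 1_V$. Since $w\in\mathcal C^1(\Omega)$, the function $w_V$ is locally Lipschitz with gradient $\mathbf 1_V\nabla w$. Hence $w_V\in H^1(\Omega)$, and

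$$0<a(w_V,w_V)=a(w,w_V)=(d,w_V)_\Gamma .$$

Thus $d\,w_V\ne0$ on a subset of $\Gamma$ of positive measure. There $dw\ne0$ as well, because $|w_V|\le|w|$. Choose a point $\xi$ of this set at which both the hypothesis and (S4) for $w_V$ hold. Since $w_V(\xi)\neq0$, the cone at $\xi$ must meet $V$. As $A^\star p=0$ in $V$, (S3) gives $p=0$ in $V$.

This holds for every component. Since $w\not\equiv0$, its zero set is a null set by (S3). Therefore $p=0$, and (2.3) implies $\mu=0$. ∎

**Lemma 4.2.** *If the Slater condition fails, there is a measure $\mu$ of norm one with the following properties.*

*(i) We have $\int h\,d\mu=0$ for all $h\in H^1(\Omega)\cap\mathcal C(\bar\Omega)$ with $Ah=0$. The adjoint state $p$, extended by zero, is a $W^{1,s}$ solution of $A^\star p=\mu$ in a neighborhood of $\bar\Omega$.*

*(ii) Both $Gu_1$ and $Gu_2$ equal $y_b$ on $\Omega\cap\operatorname{supp}\mu^+$ and $y_a$ on $\Omega\cap\operatorname{supp}\mu^-$.*

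*(iii) The functions $w^j$ tend to zero in $|\mu|$-measure. If $w\in\mathcal C(\bar\Omega)$, then $w=0$ on $\operatorname{supp}\mu$.*

*Proof.* The subspace $G(L^\infty(\Gamma))$ does not meet $O$. Hence some $\mu$ of norm one annihilates it and satisfies $\ell(\mu)\le0$. Lemma 3.1 gives the first statement in (i). By (2.3), $p$ has zero trace, which gives the second.

Let $y_{i,t}$ be the approximations of $Gu_i$ from Lemma 3.1. Then

$$\int(y_b-y_{i,t})\,d\mu^++\int(y_{i,t}-y_a)\,d\mu^-=\ell(\mu)\le0,$$

and both integrands are at least $-\eta_t$. Thus $y_{i,t}\to y_b$ in $L^1(\mu^+)$ and $y_{i,t}\to y_a$ in $L^1(\mu^-)$. Since $y_{i,t}\to Gu_i$ locally uniformly in $\Omega$, (ii) follows. Moreover, $w_t=y_{1,t}-y_{2,t}\to0$ in $L^1(|\mu|)$. If $w$ is continuous, then $w_t\to w$ uniformly, so $w=0$ on $\operatorname{supp}\mu$.

In general, put $g_j=\min(|w^j-w_{1/j}|,1)$. Both $g_j$ and $\mathcal Hg_j$ tend to zero in $H^1(\Omega)$ and pointwise in $\Omega$. For Lipschitz $\varphi$ with $|\varphi|\le1$, property (i) yields

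$$\int_\Gamma\varphi g_j\,d\mu=-\int_\Omega\mathcal H(\varphi g_j)\,d\mu\le\int_\Omega\mathcal Hg_j\,d|\mu| .$$

Taking the supremum over $\varphi$ and using dominated convergence, we get

$$\int_{\bar\Omega}g_j\,d|\mu|\le\int_\Omega(g_j+\mathcal Hg_j)\,d|\mu|\to0 .$$

This proves (iii). ∎

Until the proof of Theorem 4.1 is complete, we assume that the Slater condition fails and take $\mu$ and $p$ from Lemma 4.2. By (ii), $w=0$ on $\Omega\cap\operatorname{supp}\mu$. It therefore suffices to verify the cone hypothesis of Lemma 4.1, which contradicts $\|\mu\|=1$.

*Proof of Theorem 4.1(a).* If $\xi\in\Gamma$ and $w(\xi)\ne0$, a small ball about $\xi$ does not meet $\operatorname{supp}\mu$. In this ball, $A^\star p=0$, and $p$ vanishes outside $\bar\Omega$. By (S3), it vanishes in the whole ball. ∎

### 4.2. The three-dimensional case

Let $N=3$. We need the classical three-ball inequality with an exponent that is linear in the distance between the two outer spheres.

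**Lemma 4.3.** *There is $c_*\in(0,1)$ with the following property. For each $\delta\in(0,1/8]$, there are $\epsilon_\delta>0$ and $C_\delta\ge1$ such that*

$$\|z\|_{L^2(B_{1-\delta})}\le C_\delta\|z\|_{L^2(B_{1/2})}^{c_*\delta}\|z\|_{L^2(B_1)}^{1-c_*\delta}$$

*whenever $z\in H^2_{loc}(B_1)\cap L^2(B_1)$ solves*

$$Lz:=\sum b_{ij}D_iD_jz+b\cdot\nabla z+b_0z=0,$$

*where $b_{ij}=b_{ji}$ and $\sum\|b_{ij}-\delta_{ij}\|_{\mathcal C^{0,1}}+\|b\|_\infty+\|b_0\|_\infty\le\epsilon_\delta$.*

*Proof.* For small $\epsilon_\delta$, the Carleman estimate [17, Theorem 2.1] gives

$$\gamma^3\int\omega^{-1-2\gamma}v^2\le c\int\omega^{2-2\gamma}(Lv)^2$$

for $\gamma\ge\gamma_0$ and $v\in H^2$ with compact support in $B_1\setminus\{0\}$. The constants $c,\gamma_0$ are absolute. The weight is $\omega=\phi\circ\sigma$, where $\sigma(x)^2=x^T(b_{ij}(0))^{-1}x$ and $(\log\phi)'(r)=e^{-r}/r$. We may assume $|\sigma(x)-|x||\le\delta/8$ in $B_1$.

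Take $v=\chi z$, where $\chi=1$ for $1/4\le|x|\le1-\delta/2$ and $\chi$ is supported in $1/8\le|x|\le1-\delta/4$. Put $\omega_0=\phi(1-7\delta/8)$. Then $\omega\le\omega_0$ in $B_{1-\delta}$. On the inner and outer transition regions of $\chi$, we have $\omega\ge e^{-c_1}\omega_0$ and $\omega\ge e^{c_2\delta}\omega_0$, respectively, with absolute $c_1,c_2>0$. Caccioppoli's inequality now gives

$$\|z\|_{L^2(B_{1-\delta})}\le C_\delta\big(e^{c_1\gamma}\|z\|_{L^2(B_{1/2})}+e^{-c_2\delta\gamma}\|z\|_{L^2(B_1)}\big).$$

After enlarging $C_\delta$, this holds for all $\gamma\ge0$. Balancing the two terms yields the exponent $c_2\delta/(c_1+c_2\delta)$, which may be lowered to $c_*\delta$. ∎

At almost every $\xi\in\Gamma$, the boundary has a tangent plane, (S4) holds for $w$, and

$$\|d\|_{L^2(\Gamma\cap B_r(\xi))}\le c\,r\qquad\forall r>0, \tag{4.1}$$

with $c$ depending on $\xi$. Fix such a point with $w(\xi)\ne0$. After an affine change of variables, $\xi=0$, the inner normal there is $e_3$, and the symmetric part of $(a_{ij}(0))$ is the identity. This change multiplies $d$ and $d^j$ by the same bounded positive factor and preserves all properties used below. Constants may depend on $\xi$, but not on $\rho$ or $j$. For small $\rho>0$, set

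$$\tau=\exp(-\rho^{-3/2}).$$

The next lemma is a form of the exponentially tangential convergence known from Nagel, Rudin and Shapiro [16].

**Lemma 4.4.** *For all small $\rho$, there are at most countably many balls $B_{r_i}(\xi_i)$ with $\xi_i\in\Gamma$ such that*

$$\sum_ir_i\le\tau,\qquad|\mu|\Big(B_{2\rho}\setminus\bigcup_iB_{r_i}(\xi_i)\Big)=0 .$$

*Proof.* Let $x\in\bar\Omega$, and let $e\in L^\infty(\Gamma)$ vanish outside $B_{2r}(x)\setminus B_r(x)$. We use (2.1), the embedding $H^1(\Omega)\subset L^6(\Omega)$, and the trace mapping into $L^4(\Gamma)$. On $\bar\Omega\cap B_{r/2}(x)$, they give

$$\sup|Ge|+r^\beta[Ge]_{\mathcal C^{0,\beta}}\le cr^{-1/2}\|Ge\|_{L^6(\Omega)}\le cr^{-1/2}\|e\|_{L^{4/3}(\Gamma)}\le c\|e\|_{L^2(\Gamma)}. \tag{4.2}$$

The decomposition of a bounded control into dyadic annuli converges in $L^3(\Gamma)$. By (S1), we may therefore sum such estimates pointwise.

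Split $d^j=e'+e''$ with $e'=d^j\mathbf 1_{B_{4\rho}}$. Decompose $e''$ into annuli about $0$ with inner radii $r=4\rho,8\rho,\dots$ not exceeding $\operatorname{diam}\Omega$. By (4.1) and (4.2),

$$\operatorname*{osc}_{\bar\Omega\cap B_{2\rho}}Ge''\le c\sum_r r(\rho/r)^\beta\le c\rho^\beta. \tag{4.3}$$

Call $x\in\bar\Omega\cap B_{2\rho}$ *exceptional* if

$$\int_{\Gamma\cap B_r(x)}d^2>\rho\,r/\tau\quad\text{for some } r\le\tau .$$

Vitali's lemma provides disjoint balls of this kind whose fivefold enlargements cover all exceptional points. By (4.1), their radii sum to at most $c\rho\tau$. Each of them meets $\Gamma$, so its enlargement lies in a ball $B_{r_i}(\xi_i)$ centered on $\Gamma$ with six times its radius. For small $\rho$, we have $\sum r_i\le\tau$. Let $K$ be the part of $\bar\Omega\cap B_{2\rho}$ outside these balls.

For $x\in K$, decompose $e'$ into annuli about $x$ with inner radii $2^k\tau$, $k\in\mathbb Z$. At most $c\rho^{-3/2}$ indices $k\ge0$ contribute. We use the Cauchy–Schwarz inequality for these, and the fact that $x$ is not exceptional for the others. Then (4.2) gives

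$$|Ge'(x)|\le c\rho^{-3/4}\|d\|_{L^2(\Gamma\cap B_{4\rho})}+c\sum_{k<0}(2^{k+1}\rho)^{1/2}\le c\rho^{1/4}.$$

Together with (4.3), this shows $\operatorname{osc}_Kw^j\le c(\rho^\beta+\rho^{1/4})$ for all $j$.

The removed balls have volume at most $c\tau^3$. By (S4), for small $\rho$ there is $x'\in K\cap\Omega$ with $|w(x')|\ge|w(0)|/2$. Since $w^j(x')\to w(x')$, we obtain $|w^j|\ge|w(0)|/4$ on $K$ for all large $j$. Lemma 4.2(iii) implies $|\mu|(K)=0$. ∎

Lemma 4.4 gives no bound on the mass inside the small balls. The next proof uses the cancellation expressed by Lemma 4.2(i).

**Lemma 4.5.** *For all small $\rho$, we have $\|p\|_{L^2(B_\rho)}\le\exp(-c\rho^{-3/2})$.*

*Proof.* Let $\varphi\in W_0^{1,6}(B_\rho)$ with $\|\nabla\varphi\|_{L^6}\le1$, extended by zero. Then $\|\varphi\|_{\mathcal C^{0,1/2}}\le c$. Put $R_i=r_i\tau^{-1/2}$. Choose cutoff functions $0\le\chi_i\le1$ that equal one on $B_{R_i}(\xi_i)$, vanish outside $B_{2R_i}(\xi_i)$, and satisfy $|\nabla\chi_i|\le c/R_i$. For $n\in\mathbb N$, set

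$$\chi=\max_{i\le n}\chi_i,\qquad h=\mathcal H(\chi\varphi).$$

Since $\|\chi\|^2_{H^1}\le c\sum R_i\le c\tau^{1/2}$, we have $\|h\|_{H^1(\Omega)}\le c\tau^{1/4}$ and $|h|\le c$. We compare $h$ and $\varphi$ on three sets.

* On $\bar\Omega\setminus B_{2\rho}$, we have $\varphi=0$ and, by (S2), $|h|\le c\rho^{-3/2}\tau^{1/4}$.
* On $\bar\Omega\cap B_{r_i}(\xi_i)$ with $i\le n$, the identity $h(\xi_i)=\varphi(\xi_i)$ and (2.2) give $|h-\varphi|\le c(\tau^{\beta/2}+\tau^{1/4})$.
* The $|\mu|$-measure of the remaining set tends to zero as $n\to\infty$, by Lemma 4.4.

Since $\int h\,d\mu=0$, there is a fixed $\kappa>0$ such that, for small $\rho$,

$$\Big|\int\varphi\,d\mu\Big|\le\tau^\kappa\|\nabla\varphi\|_{L^6}\qquad\forall\varphi\in W_0^{1,6}(B_\rho). \tag{4.4}$$

Let $p_1\in W_0^{1,s}(B_\rho)$ be the solution of $A^\star p_1=\mu$ in the sense of [20]. Thus $\int p_1g\,dx=\int\varphi_g\,d\mu$ for $g\in L^2(B_\rho)$, where $\varphi_g\in H_0^1(B_\rho)$ solves $A\varphi_g=g$. By $H^2$ regularity and scaling, $\|\nabla\varphi_g\|_{L^6}\le c\|g\|_{L^2}$. Hence (4.4) gives $\|p_1\|_{L^2(B_\rho)}\le c\tau^\kappa$.

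The function $z=p-p_1$ solves $A^\star z=0$ in $B_\rho$. Its $L^2$ norm is bounded, because $W^{1,4/3}\subset L^2$. Apply Lemma 4.3 with $\delta=1/8$ on the ball with center $-\rho e_3/3$ and radius $\rho/2$. After rescaling, the coefficients meet its hypothesis for small $\rho$. The inner ball lies outside $\bar\Omega$, where $z=-p_1$, and the middle ball contains $B_{\rho/10}$. Therefore $\|p\|_{L^2(B_{\rho/10})}\le c\tau^{\kappa c_*/8}$, which proves the claim. ∎

It remains to prove a Phragmén–Lindelöf type statement: on cones that are almost half-spaces, such decay is impossible for a nonzero solution.

*Proof of Theorem 4.1(b).* Fix $\delta\in(0,1/8]$ so small that $\theta=c_*\delta$ satisfies

$$\theta\,(4\delta)^{-3/2}>1. \tag{4.5}$$

By Lemma 4.4, the points of $B_{2\rho}\cap\operatorname{supp}\mu$ lie within distance $\tau$ of $\Gamma$. Since $\Gamma$ is tangent to $\{x_3=0\}$, we have $A^\star p=0$ at all points near $0$ with $x_3>\delta|x|/3$.

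Consider the Kelvin transform $\hat p(x)=|x|^{-1}p(x/|x|^2)$. Write $-A^\star$ as the Laplacian plus a perturbation whose second-order coefficients are Lipschitz and vanish at $0$. The identity $(\Delta p)(x/|x|^2)=|x|^5\Delta\hat p(x)$ and the chain rule show that, for $x_3>\delta|x|/3$ and large $|x|$, the function $\hat p$ solves an equation of the form in Lemma 4.3 with

$$|b_{ij}-\delta_{ij}|\le c|x|^{-1},\qquad|\nabla b_{ij}|+|b|\le c|x|^{-2},\qquad|b_0|\le c|x|^{-3}. \tag{4.6}$$

By Lemma 4.5 and dyadic summation, for large $R$,

$$\int_{|x|>R}\hat p^2\,dx=\int_{B_{1/R}}|x|^{-4}p^2\,dx\le\exp(-cR^{3/2}). \tag{4.7}$$

Let $Q_R(t)$ be the ball with center $(1+\delta)Re_3$ and radius $tR$, and put $m(R)=\|\hat p\|_{L^2(Q_R(1/2))}$. On $Q_R(1)$, we have $x_3>\delta R>\delta|x|/3$. By (4.6), Lemma 4.3 applies to this ball, after rescaling, for all large $R$. Moreover, $Q_{4\delta R}(1/2)\subset Q_R(1-\delta)$, and $\|\hat p\|_{L^2(Q_R(1))}\le1$ by (4.7). Hence

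$$m(4\delta R)\le C_\delta\,m(R)^\theta .$$

For large $R_0$, we iterate along $R_k=(4\delta)^{-k}R_0$ and use (4.7):

$$m(R_0)\le C_\delta^{1/(1-\theta)}\exp\big(-c\,\theta^kR_k^{3/2}\big).$$

By (4.5), the right-hand side tends to zero as $k\to\infty$. Thus $\hat p=0$ on $Q_{R_0}(1/2)$ for every large $R_0$. Consequently, $p$ vanishes on a cone with vertex $0$ and axis $e_3$. This is the hypothesis of Lemma 4.1. ∎

### 4.3. Regular data and control constraints

Now $N\ge2$ is arbitrary. The following reflection argument is standard, cf. Adolfsson and Escauriaza [1].

**Lemma 4.6.** *Let $a_{ij}=a_{ji}$, let $\Gamma$ be of class $\mathcal C^{1,1}$ near $\xi\in\Gamma$, and let $z\in W^{1,s}(\Omega)$ solve $Az=0$ near $\xi$. Suppose that $z$ has zero trace near $\xi$, or that $a(\varphi,z)=0$ for all Lipschitz $\varphi$ supported near $\xi$. Then $z$ is of class $W^{2,q}$ up to the boundary near $\xi$, for all $q<\infty$. If $\xi$ is a density point of $\{z=\partial_nz=0\}\subset\Gamma$, then $z=0$ near $\xi$.*

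*Proof.* Flatten the boundary to $\{t=0\}$, where $x=(x',t)$. The coefficients remain symmetric and Lipschitz. Let $b(x')=(a_{jN}/a_{NN})_{j<N}(x',0)$, and let $b_t$ be its mollification at scale $t$. The first derivatives of $b_t(x')$ in $(x',t)$ are bounded, and the second derivatives are $O(1/t)$. Hence $(x',t)\mapsto(x'+tb_t(x'),t)$ is a local $\mathcal C^{1,1}$ diffeomorphism. In these coordinates, $a_{jN}=0$ on $\{t=0\}$ for $j<N$.

Reflect these mixed coefficients oddly and all others evenly. The leading coefficients remain Lipschitz. The odd reflection of $z$ in the first case, and the even one in the second, is a solution in a full ball. Now (S3) gives the regularity. Under the last hypothesis, $z=|\nabla z|=0$ on a set of positive $(N-1)$-dimensional measure, so $z$ vanishes by (S3). ∎

*Proof of Theorem 4.1(c).* Let $\xi$ be a density point of $\{w\neq0\}\subset\Gamma$ at which (S4) holds with $m:=|w(\xi)|/2>0$, and near which the data are of class $\mathcal C^{1,1}$. For small $\rho$ and $\zeta\in\Gamma$ near $\xi$, let $B_\rho(x_\zeta)\subset\Omega$ be the interior ball touching $\Gamma$ at $\zeta$.

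By (S4) and the interior supremum estimate for $w-w(\xi)$, we have $|w|\ge m$ on $B_{3\rho/4}(x_\xi)$ for small $\rho$. Hence $|w|\ge m$ on $\bar B_{\rho/2}(x_\zeta)$ for $\zeta$ close to $\xi$. The function $g=2y_b-Gu_1-Gu_2$ satisfies $g\ge|w|$, and $Ag\ge-M$ near $\xi$ for some $M$. On the annulus $\rho/2<|x-x_\zeta|<\rho$, consider Hopf's barrier

$$h(x)=m\big(e^{-k|x-x_\zeta|^2/\rho^2}-e^{-k}\big).$$

For a large $k$ independent of $\rho$, and then small $\rho$, we have $Ah\le-me^{-k}\rho^{-2}\le-M$. Also $h\le g$ on both boundary spheres. The maximum principle gives $g>0$ in $B_\rho(x_\zeta)$. These balls cover the part of $\Omega$ near $\xi$. The same argument applies to $Gu_1+Gu_2-2y_a$.

By Lemma 4.2(ii), $\mu$ is therefore carried by $\Gamma$ near $\xi$. Lemma 4.6 and Green's formula show that it has the surface density $\partial_np$ there. Since $w^j\to w$ in $L^2(\Gamma)$, Lemma 4.2(iii) implies $w\,\partial_np=0$ almost everywhere near $\xi$. By Lemma 4.6, $p=0$ near $\xi$, and Lemma 4.1 applies. ∎

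**Theorem 4.2.** *Let $N\ge2$, let Assumption 4.1 hold, and let $U=\{u:u_a\le u\le u_b\}$ with $u_a,u_b\in L^\infty(\Gamma)$. If $U\cap U_{ad}$ contains two controls $u_1\ne u_2$, then some $u_0\in U$ satisfies $y_a<Gu_0<y_b$ on $\bar\Omega$.*

*Proof.* Otherwise, separating $G(U)$ from $O$ gives $\mu\ne0$ whose adjoint state satisfies $\ell(\mu)\le(p,u)_\Gamma$ for all $u\in U$. The reverse inequality holds for $u_1$ and $u_2$, since they are admissible. Equality shows that their continuous states coincide on $\operatorname{supp}\mu$, and that both controls minimize $(p,\cdot)_\Gamma$ over $U$. Exchanging their values on a measurable set gives controls in $U$. Hence $p\,d=0$ almost everywhere on $\Gamma$.

Almost every $\xi$ with $d(\xi)w(\xi)\ne0$ thus lies outside $\operatorname{supp}\mu$ and is a density point of $\{p=0\}\subset\Gamma$. By (2.3), $p$ satisfies the homogeneous Neumann condition near $\xi$. Lemma 4.6 gives $p=0$ near $\xi$, and Lemma 4.1 yields the contradiction $\mu=0$. ∎

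## 5. Consequences

We return to (P), without control constraints.

**Assumption 5.1.** *Either $N\le3$, or the data satisfy the conditions of Theorem 4.1(c).*

### 5.1. Auxiliary problem

**Theorem 5.1.** *Under Assumption 5.1, the following statements are equivalent:*

*(i) the approximability condition fails;*

*(ii) $U_{ad}=\{\bar u\}$ and $\bar u\notin S^\star(L^2(\Omega))$;*

*(iii) $(P_{aux})$ has no admissible point.*

*In particular, $\inf(P_{aux})=\min(P)$ whenever $(P_{aux})$ has an admissible point.*

*Proof.* If $U_{ad}\ne\{\bar u\}$, approximability follows from Theorems 4.1 and 3.1. It is trivial if $\bar u\in S^\star(L^2(\Omega))$. Thus (i) implies (ii). The implications from (ii) to (iii) and from (iii) to (i) are immediate. The last assertion follows from the continuity of $f$. ∎

### 5.2. Optimality conditions and passage to the limit

The next two corollaries use standard arguments. Their point is that no constraint qualification has to be checked.

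**Corollary 5.1.** *Let Assumption 5.1 hold and $U_{ad}\ne\{\bar u\}$. There are measures $\mu_a,\mu_b\ge0$ on $\bar\Omega$ such that the adjoint state $p$ of $\mu_b-\mu_a$ has its trace in $L^2(\Gamma)$, and*

$$S^\star(S\bar u-y_d)+\alpha\bar u+p=0\ \text{ on }\Gamma,\qquad(p,\bar u)_\Gamma=\int y_b\,d\mu_b-\int y_a\,d\mu_a .$$

*Proof.* Theorems 4.1 and 3.1 provide a bounded Slater point. Lagrange duality with constraints in $\mathcal C(\bar\Omega)$ gives $\mu_a,\mu_b\ge0$ such that

$$f(u)+(p,u)_\Gamma-\int y_b\,d\mu_b+\int y_a\,d\mu_a\ge f(\bar u)\qquad\forall u\in L^\infty(\Gamma).$$

Hence $(p,u)_\Gamma$ is bounded for $\|u\|_{L^2(\Gamma)}\le1$. Thus $p|_\Gamma\in L^2(\Gamma)$, and the inequality extends to $L^2(\Gamma)$. Approximating $\bar u$ as in Theorem 3.1 gives $(p,\bar u)_\Gamma\le\int y_b\,d\mu_b-\int y_a\,d\mu_a$. Therefore equality holds, and $\bar u$ minimizes the left-hand side above. ∎

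The regularized problem of [21] is

$$(P_\lambda)\qquad\text{minimize } f(S^\star v)+\frac\varepsilon2\|v\|^2_{L^2(\Omega)}\quad\text{subject to } y_a\le\lambda v+GS^\star v\le y_b .$$

For $\lambda,\varepsilon>0$, it has a unique solution $v_\lambda$, see [21, Theorem 3.2].

**Corollary 5.2.** *Let Assumption 5.1 hold and $U_{ad}\neq\{\bar u\}$. If $\varepsilon(\lambda)\to0$ and $\lambda^2/\varepsilon(\lambda)\to0$ as $\lambda\to0$, then $S^\star v_\lambda\to\bar u$ in $L^2(\Gamma)$.*

*Proof.* Apply Theorem 3.1 to $\bar u$. Each $v_n$ is admissible for $(P_\lambda)$ when $\lambda$ is small, so the upper limit of the optimal values is at most $f(\bar u)$. In particular, $\|\lambda v_\lambda\|^2\le c\lambda^2/\varepsilon\to0$. Every weak accumulation point of the bounded family $S^\star v_\lambda$ is therefore admissible and optimal for (P). Since $f(S^\star v_\lambda)\to f(\bar u)$ and $f$ is strongly convex, the convergence is strong. ∎

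## 6. Examples

### 6.1. The exceptional case occurs

Let $\Omega=B_1$ and $A=-\Delta+I$. Choose $\bar u\in L^\infty(\Gamma)\setminus H^{1/2}(\Gamma)$, and put

$$y_a=G\bar u-|x|,\qquad y_b=G\bar u+(\tfrac12-|x|)^+ .$$

Then $y_b-y_a\ge1/2$. For $u\in U_{ad}$, the solution $z=G(u-\bar u)$ satisfies $z\le0$ for $|x|\ge1/2$ and $z(0)\ge0$. The strong maximum principle gives $z=0$. Hence $U_{ad}=\{\bar u\}$. Since the range of $S^\star$ lies in $H^{1/2}(\Gamma)$, the problem $(P_{aux})$ has no admissible point.

### 6.2. Hölder continuous coefficients do not suffice

Mandache [15] constructed symmetric, uniformly elliptic coefficients in $\mathbb R^3$ that are Hölder continuous of every order below one, together with a smooth solution $z\not\equiv0$ of $\sum D_i(a_{ij}D_jz)=0$ that vanishes on a half-space. Let $B$ be a ball with center $x_0$ and closure in this half-space. Take a ball $\Omega\supset\bar B$ on which $z\not\equiv0$, and put

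$$c_0=\mathbf 1_B,\qquad y_a=-|z|-|x-x_0|,\qquad y_b=|z|+\operatorname{dist}(x,\partial B).$$

Then $y_a<y_b$, and both $0$ and $z$ are admissible states with bounded controls. The state of a Slater point would be negative on $\partial B$ and positive at $x_0$, contrary to the maximum principle. Thus Theorem 4.1 fails for $N=3$ if Lipschitz continuity of the coefficients is weakened to Hölder continuity of any order below one.

## REFERENCES

[1] V. Adolfsson and L. Escauriaza. $C^{1,\alpha}$ domains and unique continuation at the boundary. *Comm. Pure Appl. Math.*, 50:935–969, 1997.

[2] W. Arendt and A. F. M. ter Elst. The Dirichlet-to-Neumann operator on $C(\partial\Omega)$. *Ann. Sc. Norm. Super. Pisa Cl. Sci.*, 20:1169–1196, 2020.

[3] N. Aronszajn, A. Krzywicki, and J. Szarski. A unique continuation theorem for exterior differential forms on Riemannian manifolds. *Ark. Mat.*, 4:417–453, 1962.

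[4] J. F. Bonnans and E. Casas. An extension of Pontryagin's principle for state-constrained optimal control of semilinear elliptic equations and variational inequalities. *SIAM J. Control Optim.*, 33:274–298, 1995.

[5] J. Bourgain and T. Wolff. A remark on gradients of harmonic functions in dimension $\ge3$. *Colloq. Math.*, 60/61:253–260, 1990.

[6] H. G. Burchard. Best uniform harmonic approximation. In *Approximation Theory II*. Academic Press, 1976.

[7] E. Casas. Boundary control of semilinear elliptic equations with pointwise state constraints. *SIAM J. Control Optim.*, 31:993–1006, 1993.

[8] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[9] P. M. Gauthier and D. Zwick. Best uniform approximation by solutions of elliptic differential equations. *Trans. Amer. Math. Soc.*, 342:359–374, 1994.

[10] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

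[11] R. A. Hager and J. Ross. A regularity theorem for linear second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa*, 26:283–290, 1972.

[12] R. Hardt and L. Simon. Nodal sets for solutions of elliptic equations. *J. Differential Geom.*, 30:505–522, 1989.

[13] W. K. Hayman, D. Kershaw, and T. J. Lyons. The best harmonic approximant to a continuous function. In *Anniversary Volume on Approximation Theory and Functional Analysis*, pages 317–327. Birkhäuser, 1984.

[14] D. Khavinson and H. S. Shapiro. Best approximation in the supremum norm by analytic and harmonic functions. *Ark. Mat.*, 39:339–359, 2001.

[15] N. Mandache. On a counterexample concerning unique continuation for elliptic equations in divergence form. *Math. Phys. Anal. Geom.*, 1:273–292, 1998.

[16] A. Nagel, W. Rudin, and J. H. Shapiro. Tangential boundary behavior of functions in Dirichlet-type spaces. *Ann. of Math.*, 116:331–360, 1982.

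[17] I. Nakić, C. Rose, and M. Tautenhahn. A quantitative Carleman estimate for second order elliptic operators. *Proc. Roy. Soc. Edinburgh Sect. A*, 149:915–938, 2019. arXiv:1502.07575.

[18] R. Nittka. Regularity of solutions of linear second order elliptic and parabolic boundary value problems on Lipschitz domains. *J. Differential Equations*, 251:860–880, 2011. arXiv:0906.5285.

[19] A. Schiela. State constrained optimal control problems with states of low regularity. *SIAM J. Control Optim.*, 48:2407–2432, 2009.

[20] G. Stampacchia. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier*, 15:189–258, 1965.

[21] F. Tröltzsch and I. Yousept. A regularization method for the numerical solution of elliptic boundary control problems with pointwise state constraints. *Comput. Optim. Appl.*, 42:43–66, 2009.

[22] B. Vexler. Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations. arXiv:2611.36641, 2026.
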